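# Linear-Work Parallel Set Cover Below Log-Squared Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized parallel algorithm for weighted set cover on $n$ elements and sets of total size $M$. For every fixed $\varepsilon>0$, it returns a $(1+\varepsilon)H_n$-approximation in $O(M)$ expected work and $O((\log M/\log\log M)^2)$ expected depth on a CRCW PRAM with unit-cost arithmetic. Blelloch, Peng, and Tangwongsan obtained this ratio and work with depth $O(\log^3 M)$. The best published bound since then is $O(\log^2 M\log\log M)$, proved for unweighted instances.

The algorithm combines a low-depth solver for the fractional problem with a reduction that shrinks the input enough to pay for the solver. For fixed $\varepsilon$, the solver also $(1+\varepsilon)$-approximates covering linear programs with $M$ nonzeros, in the same expected depth and $M\log^{O(1)}M$ expected work.

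**Categories and Subject Descriptors:** F.2 [Theory of Computation]

**Keywords:** Parallel algorithms, set cover, work efficiency, covering linear programs

## 1. INTRODUCTION

Set cover has long served as a test of how far a greedy method can be parallelized. An instance has a universe $\mathcal U$ of $n$ elements, a family $\mathcal F$ of subsets whose union is $\mathcal U$, and a cost $c(S)>0$ for each set. The task is to cover $\mathcal U$ by a subfamily of least total cost. Write $M=\sum_{S\in\mathcal F}|S|$, let $\Delta\le n$ be the largest set size, and let $f$ be the largest number of sets that share an element. The sequential greedy algorithm has ratio $H_\Delta=\sum_{k\le\Delta}1/k$ [Chv79], and ratio $(1-\varepsilon)\ln n$ is NP-hard [DS14].

Parallel versions of greedy go back to Berger, Rompel, and Shor [BRS94] and to Rajagopalan and Vazirani [RV98]. Blelloch, Peng, and Tangwongsan [BPT11] (BPT) made the approach work efficient. Their algorithm has ratio $(1+\varepsilon)H_n$, expected work $O(M)$, and expected depth $O(\log^3M)$ on a CRCW PRAM. For unweighted instances, Dhulipala, Dinitz, Łącki, and Mitrović [DDŁM24] achieved expected ratio $(1+\varepsilon)H_\Delta$ with worst-case work $O(M)$ and depth $O(\log^2M\log\log M)$. They remark that similar implementation ideas should bring BPT to the same depth. Ghaffari and Jiang [GJ26] recently gave a deterministic linear-work algorithm for unweighted instances, with polylogarithmic depth and ratio $O(\log\Delta\log\log M)$.

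Faster implementations do not remove the $\log^2M$ term, which comes from two nested loops. The outer loop visits logarithmically many prices, and the inner loop spends logarithmically many rounds breaking symmetry at each price. Solvers for the linear relaxation also have iteration bounds of order $\log^2M$ at constant accuracy, from Luby and Nisan [LN93] through [KMW06, MRWZ16] to Diakonikolas and Kornowski [DK26]. Both loops can be shortened by taking steps of a large factor $K$, but the published trade-offs then lose a factor polynomial in $K$ in the ratio [KW05, JPP26].

**Our Contributions:** We show that both loops can take polylogarithmic steps with no loss in ratio or work. The following bounds are for fixed $\varepsilon>0$ on a randomized CRCW PRAM with unit-cost arithmetic. Ratios hold on every run, while work and depth are in expectation.

— *Set cover.* For every fixed $0<\delta<1$, we obtain a $(1+\varepsilon)H_\Delta$-approximation for weighted set cover in $O(M)$ work and $O(D)$ depth, where
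$$D=\frac{\log\Delta\,\log f}{(\log\log M)^2}+\log^{1+\delta}M$$
(Theorem 4.1). In particular, the depth is $O((\log M/\log\log M)^2)$. This improves BPT by a factor of $\log M(\log\log M)^2$ and the bound of [DDŁM24] by a factor of $(\log\log M)^3$. We know of no earlier $o(\log^2M)$ PRAM depth bound for this ratio, even with polynomial work.

— *Covering linear programs.* We obtain a $(1+\varepsilon)$-approximation for covering programs with $M$ nonzeros in $M\log^{O(1)}M$ work and $O((\log M/\log\log M)^2)$ depth (Theorem 5.1).

## 2. PRELIMINARIES AND NOTATION

We use the CRCW PRAM in which an arbitrary writer succeeds. To avoid round-off terms, we charge unit time for arithmetic on reals, including logarithms and exponentials, and for drawing a uniform number from $[0,1]$. Integers have $O(\log M)$ bits. Hidden constants, including those in exponents, may depend on $\varepsilon$ and $\delta$. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$. We assume $\varepsilon\le1/10$, and also $\Delta,f\ge2$, since the problem is otherwise trivial.

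Elements are numbered $1,\dots,n$, and each set is given as an array. We use three standard primitives.

- Integer sorting builds the set–element incidence graph, with adjacency arrays on both sides, in $O(M)$ expected work and $O(\log M)$ expected depth [RR89].
- Stable sorting of $k$ keys from a range of size $O(\log M)$ takes $O(k+\log M)$ work and $O(\log M)$ depth [RR89].
- Prefix sums of $k$ bits take $O(k)$ work and $O(\log k/\log\log k)$ depth [CV89].

For a vector $x\ge0$ on sets, let $x(e)=\sum_{S\ni e}x_S$ and $c\cdot x=\sum_Sc(S)x_S$. For a vector $y\ge0$ on elements, let $y(S)=\sum_{e\in S}y_e$ and $\|y\|=\sum_ey_e$. We call $x$ a *fractional cover* if every $x(e)\ge1$, and $y$ a *packing* if every $y(S)\le c(S)$. Let $\mathsf{opt}$ and $\mathsf{lp}$ be the least costs of a cover and of a fractional cover. By weak duality, $\|y\|\le\mathsf{lp}\le\mathsf{opt}$ for every packing $y$. Define
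$$u_e=\min_{S\ni e}c(S),$$
and note that $u/\Delta$ is a packing.

We normalize costs much as in [RV98, BPT11]. For $\gamma=\max_eu_e$ we have $\gamma\le\mathsf{opt}\le n\gamma$. Delete the sets costing more than $n\gamma$, and raise all costs to at least $\varepsilon\gamma/n$. An optimal cover has at most $n$ sets, so $\mathsf{opt}$ grows by a factor of at most $1+\varepsilon$. After scaling, costs lie in $[1,n^2/\varepsilon]$. From here on, $M,\Delta,f$ keep their original values and serve as upper bounds, including on subinstances.

We need two ways to add numbers. The first is exact and takes linear work.

**Lemma 2.1** *Suppose an array of $O(\log M)$-bit integers is divided into segments of length at most $\Delta$. All segment sums can be found in linear work and depth*
$$d=O(\log\Delta/\log\log\Delta+\log\log M).$$

PROOF. Cut the array into chunks of length $\Delta$. A segment meets at most two chunks, so prefix sums within chunks suffice. In each chunk, use binary trees to find prefix sums within runs of $\lceil\log M\rceil$ entries. If there are several runs, apply [CV89] separately to each of the $O(\log M)$ bit positions of the run totals. Recombine the positions with binary trees and add the results back to the runs. Every stage has linear work, and the trees have depth $O(\log\log M)$. □

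The second is approximate and takes constant depth. An *estimate* of $s\ge0$ is a number in $[s,(1+\varepsilon)s]$. In a *round*, every edge of the incidence graph carries a nonnegative number, and every vertex receives an estimate of the sum on its edges. The next lemma is a form of constant-depth approximate counting [Sto83, AB84].

**Lemma 2.2** *Fix constants $a,a'>0$. If the nonzero numbers lie in $[M^{-a},M^a]$, a round can be performed in $O(1)$ depth with $\log^{O(1)}M$ processors per edge and failure probability at most $M^{-a'}$.*

PROOF. Consider a vertex with sum $s$. One concurrent write detects whether $s=0$, so suppose $s>0$. Let $\alpha=\varepsilon/3$, let $\ell=\Theta(\log M)$ be an integer, and put $\beta=\ln(4\ell)/\alpha$. We test in parallel every power $g$ of $1+\alpha$ in $[M^{-a},2M^{a+1}]$.

In one *trial*, an edge carrying $v$ fires independently with probability $1-e^{-\beta v/g}$. The trial is *silent* if no edge fires, which has probability $e^{-\beta s/g}$. Run $\ell$ batches of $\lceil\ell e^\beta\rceil$ trials, and accept $g$ if every batch contains a silent trial.

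If $s\le g$, the test rejects with probability at most $\ell e^{-\ell}$. If $s\ge(1+\alpha)g$, a batch contains a silent trial with probability at most $2\ell e^{-\alpha\beta}=1/2$, so the test accepts with probability at most $2^{-\ell}$. For a large enough constant in $\ell$, a union bound excludes these errors at all vertices and guesses, except with probability $M^{-a'}$.

The smallest accepted $g$ then satisfies $s/(1+\alpha)<g<(1+\alpha)s$, so $(1+\alpha)g$ is an estimate of $s$. A test is three layers of ANDs and ORs, and the smallest accepted guess is found by comparing all pairs. Both take constant depth. Finally, $e^\beta=\log^{O(1)}M$. □

## 3. PEELING

Given weights $y$ on the elements, call $\max_Sy(S)/c(S)$ the *width*. Multiplicative updates converge in a number of steps proportional to the width times a single logarithm, so we would like to keep the width small. A set that makes the width large covers a great deal of weight for its cost. We can therefore afford to choose among such sets wastefully, and a wasteful choice can be made quickly.

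**Definition 3.1 (Peeling)** *Let $K\ge3$ and $W\ge1$. A $(K,W)$-peeling of $y$ is a vector $p\ge0$ on sets, together with a subset $L\subseteq\mathcal U$, with these properties:*

1. Narrow. *$y(S\cap L)\le Wc(S)$ for every set $S$.*
2. Covering. *$p(e)\ge1/(1+\varepsilon)$ for every $e\notin L$.*
3. Cheap. *$c\cdot p\le(1+\varepsilon)K\|y\|/W$.*

**Connection with previous work:** The routine below is one price level of fractional greedy with a large growth factor, as in [KW05]; see also [GMRV20, JPP26]. Multiplicative updates at bounded width are classical [PST95, AHK12], and separate width-reducing steps appear in [CKM+11]. Increasing the weights of poorly served constraints follows Clarkson [Cla95]. Bar-Yehuda, Censor-Hillel, and Schwartzman [BCS17] save a $\log\log$ factor for vertex cover by balancing large steps against small ones. Here we arrange these ideas so that peeling accounts for only an $O(\varepsilon)$ share of the cost and the accurate updates never restart.

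---

**Algorithm 3.1** `Peel`$(y)$

Set $L=\mathcal U$, $\mathcal H=\mathcal F$, $p=0$, and $R=\lceil\log_Kf\rceil$. For $r=0,\dots,R$:

1. Remove from $\mathcal H$ each $S$ whose estimate of $y(S\cap L)$ is at most $Wc(S)$.
2. Set $p_S=K^{r-R}$ for each $S\in\mathcal H$.
3. Remove from $L$ each $e$ whose estimate of $p(e)$ is at least $1$.

Return $(p,L)$.

---

**Lemma 3.2** `Peel` *finds a $(K,W)$-peeling in $O(1+\log_Kf)$ rounds.*

PROOF. Throughout, $L$ shrinks and $p$ grows. A set that leaves $\mathcal H$ satisfies property 1 from then on. A set that never leaves reaches $p_S=1$ and loses all its elements. Property 2 follows from Step 3.

For property 3, suppose Step 2 raises $p_S$ by $\xi$. At that moment $c(S)\le(1+\varepsilon)y(S\cap L)/W$. We can therefore pay for the increase by charging $(1+\varepsilon)\xi y_e/W$ to each $e\in S\cap L$.

The total charge to $e$ is $(1+\varepsilon)y_e/W$ times the value of $p(e)$ after the last iteration that $e$ begins in $L$. If that is iteration $0$, this value is at most $fK^{-R}\le1$. Otherwise $p(e)<1$ after the previous iteration, and each $p_S$ has since grown by a factor of at most $K$. In both cases the value is at most $K$. Summing over $e$ gives property 3. □

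### 3.1 Low-Depth Fractional Cover

Call an instance *pruned* if $c(S)\le u(S)$ for every $S$. Deleting the sets that violate this inequality changes neither $u$ nor $\mathsf{lp}$. Indeed, the cheapest set of an element is never deleted, and the value on a deleted set can be placed on the cheapest set of each of its elements at lower cost.

**Theorem 3.3 (Fractional Cover)** *Fix $\varepsilon$ and let $K\ge3$. On a pruned instance, Algorithm 3.2 finds a fractional cover $x^*$ and a packing $y^*$ with $c\cdot x^*\le(1+15\varepsilon)\|y^*\|$. The number of rounds is*
$$O\big(\log_K\Delta\cdot\log_Kf+K^2\log(f\Delta)\big).$$

---

**Algorithm 3.2** `FracCover`

Set
$$W=\frac{K^2}{\varepsilon^2},\quad \eta=\frac{\varepsilon}{2W},\quad T=\left\lceil\frac{\log_K(KW\Delta)}{\varepsilon}\right\rceil,\quad s=\left\lceil\frac{\ln(2f\Delta)}{\varepsilon\eta T}\right\rceil.$$
Initialize $x_S=1/(f\Delta)$ and $y=u/\Delta$. For each *epoch* $t=1,\dots,T$:

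1. Let $(p^t,L)=$ `Peel`$(y)$.
2. Perform the following *step* $s$ times.
   - Call $e$ *hungry* if $e\in L$ and its estimate of $x(e)$ is below $1$. Put $z_e=y_e$ for hungry $e$, and $z_e=0$ otherwise.
   - Let $g_S$ be an estimate of $z(S)$, divided by $c(S)$. Multiply $x_S$ by $(1+\eta g_S)/(1+\eta)$.
3. Let $h_e^t$ be the fraction of this epoch's steps in which $e$ was hungry. Multiply $y_e$ by $K^{h_e^t}/(1+\varepsilon)$.

Let $\bar x$ and $\bar z$ be the averages of $x$ and $z$ over all steps, with $x$ taken at the start of each step. Let $\bar p$ be the average of the $p^t$. Return
$$x^*=\frac{1+\varepsilon}{1-2\varepsilon}(\bar x+\bar p),$$
and let $y^*$ be whichever of $u/\Delta$ and $\bar z/(1+\varepsilon)^2$ has the larger total.

---

In outline, a hungry element gains weight rapidly while peeling caps its weight, so no element is hungry often. The values $x_S$ stay bounded, which makes $\bar z$ nearly a packing. That packing pays for $\bar x$. It also bounds the average total weight, and hence pays for $\bar p$.

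Let $N=sT$ be the number of steps, so that
$$\eta N\ge\ln(2f\Delta)/\varepsilon\ge1/\varepsilon. \tag{1}$$
Superscript $j$ will refer to step $j$. Let $Y_t=\|y\|$ at the start of epoch $t$; thus $Y_1=\|u/\Delta\|$.

**Claim 3.4** *$x^*$ is a fractional cover.*

PROOF. The weight $y_e$ can increase only in an epoch with $e\in L$. In such an epoch, narrowness of the cheapest set containing $e$ gives $y_e\le Wu_e$. Hence $y_e\le KWu_e$ always. Applied to the final weight, this says
$$\frac{u_e}{\Delta}\,K^{\sum_th_e^t}(1+\varepsilon)^{-T}\le KWu_e.$$
Since $\ln K\ge1$, we get $\sum_th_e^t\le\log_K(KW\Delta)+\varepsilon T\le2\varepsilon T$. So $e$ is hungry in at most a $2\varepsilon$ fraction of all steps. In each other step, either $x(e)$ or the current $p^t(e)$ is at least $1/(1+\varepsilon)$. Averaging gives $(\bar x+\bar p)(e)\ge(1-2\varepsilon)/(1+\varepsilon)$. □

**Claim 3.5** *$\bar z/(1+\varepsilon)^2$ is a packing.*

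PROOF. Narrowness gives $\eta g_S\le\eta(1+\varepsilon)W\le\varepsilon$. If $x_S\ge1$, then no element of $S$ is hungry, so $g_S=0$ and $x_S$ decreases. Thus $x_S\le2$ throughout. Applying this to the final value of $x_S$ and using (1),
$$\sum_j\ln(1+\eta g_S^j)\le\ln(2f\Delta)+\eta N\le(1+\varepsilon)\eta N.$$
For $0\le v\le\varepsilon$ we have $\ln(1+v)\ge v/(1+\varepsilon)$. The average of the $g_S^j$ is therefore at most $(1+\varepsilon)^2$. The claim follows from $z^j(S)\le g_S^jc(S)$. □

**Claim 3.6** *$c\cdot\bar x\le(1+\varepsilon)\|\bar z\|+2\varepsilon Y_1$.*

PROOF. Let $C_j=c\cdot x^j$. Because the instance is pruned, $C_1\le\sum_Su(S)/(f\Delta)\le Y_1$. Hungry elements have $x^j(e)<1$, so
$$\sum_Sc(S)g_S^jx_S^j\le(1+\varepsilon)\sum_ez_e^j\,x^j(e)\le(1+\varepsilon)\|z^j\|.$$
The update rule now gives $(1+\eta)C_{j+1}\le C_j+\eta(1+\varepsilon)\|z^j\|$, or equivalently
$$\eta C_j\le(1+\eta)(C_j-C_{j+1})+\eta(1+\varepsilon)\|z^j\|.$$
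Sum over $j$, divide by $\eta N$, and apply (1). □

**Claim 3.7** *$c\cdot\bar p\le\varepsilon(1+\varepsilon)(Y_1+\|\bar z\|)$.*

PROOF. Let $Z_t=\sum_ey_eh_e^t$, using the weights of epoch $t$. This is the average of $\|z\|$ over that epoch, so $\sum_tZ_t=T\|\bar z\|$. By convexity, $K^h\le1+Kh$ for $h\in[0,1]$. Hence $(1+\varepsilon)Y_{t+1}\le Y_t+KZ_t$, that is,
$$\varepsilon Y_t\le(1+\varepsilon)(Y_t-Y_{t+1})+KZ_t.$$
Summing shows that the average of $Y_1,\dots,Y_T$ is at most $(K/\varepsilon)(Y_1+\|\bar z\|)$. Since each peeling is cheap, $c\cdot\bar p$ is at most $(1+\varepsilon)K/W$ times this average. Substitute $W=K^2/\varepsilon^2$. □

PROOF OF THEOREM 3.3. Claims 3.4 and 3.5 give feasibility. By the choice of $y^*$, we have $Y_1\le\|y^*\|$ and $\|\bar z\|\le(1+\varepsilon)^2\|y^*\|$. Claims 3.6 and 3.7 then give, for $\varepsilon\le1/10$,
$$c\cdot x^*\le\frac{1+\varepsilon}{1-2\varepsilon}\Big((1+\varepsilon)^4+(3+\varepsilon)\varepsilon\Big)\|y^*\|\le(1+15\varepsilon)\|y^*\|.$$
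There are $O(T(1+\log_Kf)+N)$ rounds, where $T=O(1+\log_K\Delta)$ and $N\le T+2K^2\varepsilon^{-4}\ln(2f\Delta)$. □

For the rest of the paper, set
$$K=3+\log^{\delta/4}M.$$
Let $f_e$ be the number of sets containing $e$. A subset $V\subseteq\mathcal U$ induces a subinstance consisting of the nonempty sets $S\cap V$ at their original costs. Its size is $\operatorname{vol}(V)=\sum_{e\in V}f_e$. Its fractional optimum, $\mathsf{lp}(V)$, is monotone and subadditive in $V$.

**Corollary 3.8** *There is an integer $Q=\log^{O(1)}M$, with $Q\ge2$, such that the following holds. Given the subinstance induced by any $V$, we can find a fractional cover of it costing at most $(1+15\varepsilon)\mathsf{lp}(V)$ in $O(Q\operatorname{vol}(V))$ expected work and $O(D)$ expected depth.*

PROOF. Prune the subinstance and run `FracCover`, which takes $O(D)$ rounds. Since $T$ and $\eta N$ are $O(\log M)$, the nonzero values of $x,y,p$ stay above $M^{-O(1)}$. The proofs above also bound them by $M^{O(1)}$. Lemma 2.2 thus applies, and we choose its constants so that all rounds succeed with probability at least $1/2$. Check the conclusion of Theorem 3.3 with exact sums, and repeat if it fails. Pruning and checking take linear work and $O(\log M)$ depth. □

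## 4. LINEAR-WORK SET COVER

We now prove the main result.

**Theorem 4.1** *Fix $\varepsilon>0$ and $0<\delta<1$. On a CRCW PRAM with unit-cost arithmetic, there is a randomized algorithm for weighted set cover that always returns a cover of cost at most $(1+\varepsilon)H_\Delta\cdot\mathsf{opt}$. Its expected work is $O(M)$, and its expected depth is*
$$O\left(\frac{\log\Delta\,\log f}{(\log\log M)^2}+\log^{1+\delta}M\right)\subseteq O\left(\frac{\log^2M}{(\log\log M)^2}\right).$$

Solving the fractional problem on the whole input would exceed the work bound by a factor of $Q$. We first buy sets that cover all but an expected $O(1/Q)$ share of the volume. They cost at most $\kappa\cdot\mathsf{lp}$, where
$$j^*=\lceil3\log_KQ\rceil=O(1),\qquad \kappa=5(j^*+1)K^2=O(K^2).$$
This expense fits within the allowed error unless all sets are small. In that case greedy has few price levels and is already fast enough.

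---

**Algorithm 4.1** `SetCover`

i. If $\varepsilon H_\Delta<\kappa$, return the cover given by Lemma 4.5.

ii. Apply Lemma 4.3 to obtain a family $J$. Let $L$ be the set of elements it leaves uncovered.

iii. Compute a fractional cover of $L$ by Corollary 3.8.

iv. Round it by Lemma 4.4, and return the resulting sets together with $J$.

---

### 4.1 Sweeps

Steps i and ii use a routine that plays the role of MaNIS in BPT. Each set draws a time slot in advance and is examined only in that slot. This device comes from [DDŁM24], and related sampling schedules appear in [GMRV20, JPP26]. We need it with weights and an arbitrary growth rate, so we include a proof.

The input is a family $\mathcal A$ with set sizes at most $\Delta$ and frequencies at most $f$, a set $L$ of *live* elements stored as flags, and positive element weights $w$. Within each set, the weights are given as a common factor times $O(\log M)$-bit integers.

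**Lemma 4.2 (Sweep)** *For $\sigma\ge\varepsilon^2$, we can find $J\subseteq\mathcal A$ and $L'=L\setminus\bigcup J$ such that*

1. *$w(S\cap L')<c(S)$ for all $S\in\mathcal A$, and*
2. *$c(J)\le w(L\setminus L')+4\sigma w(L)$.*

*The expected work is $O(\log M+\sum_{S\in\mathcal A}|S|)$. The expected depth is $O(\log M+d\log_{1+\sigma}f)$, with $d$ as in Lemma 2.1.*

PROOF. Put $q_r=\min\{1,\sigma(1+\sigma)^{r-1}/f\}$ for $r=1,\dots,R$, where $R=O(1+\log_{1+\sigma}f)$ is the first index with $q_R=1$. Summing the geometric series gives
$$q_r\le\sigma\Big(\frac1f+\sum_{i<r}q_i\Big). \tag{2}$$
Each set independently draws a slot $\tau_S$ with $\Pr[\tau_S=r\mid\tau_S\ge r]=q_r$. Call $S$ *eligible* while its live elements weigh at least $c(S)$. For $r=1,\dots,R$, all eligible sets with slot $r$ join $J$ simultaneously, and their elements cease to be live. Property 1 follows because live weight only decreases.

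Fix $e\in L$. Let $I_r$ indicate that $e$ is live at the start of slot $r$, and let $\chi_e=1-I_{R+1}$ indicate that it gets covered. Let $O_e$ count the sets containing $e$ that join in the slot where $e$ is first covered, with $O_e=0$ if there is no such slot. Eligibility gives $c(J)\le\sum_ew_eO_e$.

Let $n_r$ count the sets $S\ni e$ that have $\tau_S\ge r$ and are eligible at the start of slot $r$. Then $f\ge n_1\ge n_2\ge\cdots$. Given the history of earlier slots, the number of these sets that join in slot $r$ is binomial with parameters $n_r,q_r$. Hence
$$\mathbf E[O_e]=\mathbf E\Big[\sum_rI_rn_rq_r\Big].$$

Put $\Lambda=\sum_rI_{r+1}n_rq_r$. Given the history, the $r$th term of $\Lambda$ has expectation $I_rn_rq_r(1-q_r)^{n_r}$. This is at most the conditional probability that $e$ is live and exactly one of its sets joins in slot $r$. Summing gives $\mathbf E[\Lambda]\le\mathbf E[\chi_e]\le1$.

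The sum $\sum_rI_rn_rq_r$ exceeds $\Lambda$ only by the term of the slot in which $e$ is covered. By (2) and the monotonicity of $n_r$, that term is at most $\sigma(1+\Lambda)$. Therefore
$$\mathbf E[O_e-\chi_e]\le2\sigma.$$
Let $L_0=L\cap\bigcup\mathcal A$. As $O_e-\chi_e\ge0$, Markov's inequality gives $c(J)\le w(L\setminus L')+4\sigma w(L_0)$ with probability at least $1/2$. We test this inequality. If it fails, we restore the flags and try again.

To implement an attempt, draw the slots from an alias table, which takes $O(R)$ time to build and constant time per draw [Vos91]. Sort the sets by slot and lay out their arrays in that order. Each slot then needs one application of Lemma 2.1 to its own sets, and one concurrent write to the flags. For the final test, each element elects one of its occurrences by a concurrent write, so that its weight is counted once. Since $R,d=O(\log M)$, the bounds follow. □

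### 4.2 Shrinking and Rounding

To remove volume, we sweep with weights proportional to $f_e$. The right scale depends on the unknown optimum, and searching for it on the whole input would take too much work. We locate it by solving a small sample.

**Lemma 4.3** *In $O(M)$ expected work, we can find a family $J$ with $c(J)\le\kappa\cdot\mathsf{lp}$ whose set $L$ of uncovered elements satisfies $\mathbf E[\operatorname{vol}(L)]\le4M/Q$. If $\varepsilon H_\Delta\ge\kappa$, the expected depth is $O(D)$.*

PROOF. Call $e$ *frequent* if $f_e>M/Q^2$. There are at most $Q^2$ such elements. Using prefix sums, divide the other elements into at most $Q^2$ groups, each of volume at most $2M/Q^2$.

Mark each group independently with probability $1/Q$, and apply Corollary 3.8 to the union of the marked groups. This union has expected volume at most $M/Q$, so the call takes $O(M)$ expected work. Let $b$ be the larger of the resulting cost and $\max_eu_e$. Then $b\le(1+15\varepsilon)\mathsf{lp}\le K\cdot\mathsf{lp}$.

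For the analysis, call a group $G$ *missed* if $\mathsf{lp}(G)>b$. Fix an ordering of the groups by decreasing $\mathsf{lp}(G)$. No marked group is missed, so every missed group precedes all marked groups. The expected number of missed groups is thus at most $Q$, and their expected volume is at most $2M/Q$. Let $V$ consist of all elements outside the missed groups. Each frequent element has $\mathsf{lp}(\{e\})=u_e\le b$, so subadditivity gives
$$\mathsf{lp}(V)\le2Q^2b. \tag{3}$$

Start with $L=\mathcal U$. For $j=0,\dots,j^*$, sweep $\mathcal F$ with $\sigma=K$ and weights $w_e=K^jbf_e/M$, updating $L$ each time. Let $J$ collect all the chosen sets.

After each sweep, the restriction of $w$ to $L$ is a packing, so $w(L)\le\mathsf{lp}$. The next sweep therefore begins with $w(L)\le K\cdot\mathsf{lp}$. So does the first, where $w(L)\le b$. By Lemma 4.2, each sweep costs at most $(1+4K)K\cdot\mathsf{lp}\le5K^2\mathsf{lp}$. This proves the bound on $c(J)$.

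After the last sweep, weak duality on $V$ and (3) give
$$\frac{Q^3b}{M}\operatorname{vol}(L\cap V)\le w(L\cap V)\le2Q^2b.$$
Thus $\operatorname{vol}(L\cap V)\le2M/Q$. Adding the missed groups proves the volume bound.

There are $O(1)$ sweeps, each of expected work $O(M)$. If $\varepsilon H_\Delta\ge\kappa$, then $\log\log\Delta=\Omega(\log\log M)$. The expected depth of a sweep is then
$$O\left(\log M+\Big(\frac{\log\Delta}{\log\log M}+\log\log M\Big)\frac{\log f}{\log\log M}\right)=O(D).\qquad□$$

For rounding we use the known method of exponential clocks [BNS13].

**Lemma 4.4** *A fractional cover $x$ can be turned into a cover of cost at most $(1+\varepsilon)H_\Delta\,(c\cdot x)$ in linear expected work and $O(\log M)$ expected depth.*

PROOF. Each set with $x_S>0$ draws an independent exponential clock of rate $x_S$. Each element chooses the set with the earliest clock among those containing it. We show that $S$ is chosen with probability at most $x_SH_{|S|}$. We may assume $0<x_S<1$.

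For $e\in S$, let $X_e$ be the earliest clock among the other sets containing $e$. It is exponential with rate at least $1-x_S$. The events $\{X_e\le t\}$ are all decreasing in the independent clocks. By Harris's inequality [Har60], the probability of their intersection is at least the product of their probabilities. With $\phi(v)=1-(1-v)^{|S|}$, this gives
$$\Pr[S\text{ is chosen}]\le\int_0^\infty x_Se^{-x_St}\,\phi\big(e^{-(1-x_S)t}\big)\,dt\le x_S\int_0^\infty\phi(e^{-t})\,dt=x_SH_{|S|}.$$
The second inequality holds because $\phi$ is concave and $\phi(0)=0$.

By Markov's inequality, an attempt meets the cost bound with probability at least $\varepsilon/(1+\varepsilon)$. Repeat until one does. □

### 4.3 Special Case: Small Sets

Here we follow the bucketed greedy algorithm and lazy bookkeeping of BPT. To make the number of prices depend only on $\Delta$, we separate cost scales by the shifting technique [HM85] and process all scales together.

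**Lemma 4.5** *If $\varepsilon H_\Delta<\kappa$, we can find a cover of cost at most $(1+O(\varepsilon))H_\Delta\cdot\mathsf{opt}$ in $O(M)$ expected work and $O(\log^{1+\delta}M)$ expected depth. The constant in $O(\varepsilon)$ is absolute.*

PROOF. Put $\Gamma=\Delta/\varepsilon$ and $k=\lceil1/\varepsilon\rceil$. We run the following procedure for each offset $o\in\{0,\dots,k-1\}$ in turn, and keep the cheapest result.

Assign $e$ to *block* $a\in\mathbb Z$ if $\Gamma^{ka+o}\le u_e<\Gamma^{k(a+1)+o}$. Split each set into *pieces*, its nonempty intersections with the blocks, and give each piece the full cost of the set. The block indices span a range of size $O(\log M)$, so this takes one stable sort.

For $i=0,\dots,I$, where $I=\lceil\log_{1+\varepsilon}(\Delta\Gamma^k)\rceil=O(\log\Delta)$, sweep the pieces with $\sigma=\varepsilon^2$. In sweep $i$, an element of block $a$ has weight
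$$w_e^i=(1+\varepsilon)^i\,\Gamma^{ka+o}/\Delta.$$
After sweep $i$, the set $L$ of live elements satisfies
$$w^i(P\cap L)<c(P)\quad\text{for every piece }P. \tag{4}$$
Since $w_e^I>u_e$, no element is live at the end. Output the sets from which the chosen pieces came.

*Cost.* Let $\pi_e$ be the weight of $e$ in the sweep that covers it. Its weights up to and including that sweep sum to at most $\pi_e(1+\varepsilon)/\varepsilon$. By Lemma 4.2, the output costs at most $(1+5\varepsilon)\|\pi\|$.

List the elements of a piece $P$ from last covered to first covered, and let $e$ be the $j$th. We claim $\pi_e\le(1+\varepsilon)c(P)/j$. If $e$ is covered in sweep $i\ge1$, then at least $j$ elements of $P$ were live after sweep $i-1$, and (4) gives the claim. If $i=0$, then $\pi_e\le u_e/\Delta\le c(P)/j$. Summing over $P$, and separately applying the claim to the cheapest piece containing $e$, we get
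$$\pi(P)\le(1+\varepsilon)H_\Delta c(P),\qquad \pi_e\le(1+\varepsilon)u_e.$$

Now take a set $S$ in an optimal cover. Its elements with $u_e<c(S)/\Gamma$ contribute at most $(1+\varepsilon)\varepsilon c(S)$ to $\pi(S)$. Its other elements have $u_e\in[c(S)/\Gamma,c(S)]$. These lie in at most two blocks, and in at most one block for all but one offset. Averaged over offsets,
$$\pi(S)\le(1+\varepsilon)\big((1+\varepsilon)H_\Delta+\varepsilon\big)c(S).$$
Summing over the optimal cover bounds the cost of the cheapest run.

*Work and depth.* Let $i_P$ be the first $i\ge0$ with $w^i(P)\ge c(P)$. Before sweep $i_P$, the piece satisfies (4) automatically and can be left out. We discard the pieces with $i_P>I$ and sort the rest by $i_P$ once. After each sweep, we compact the participating pieces to their live elements and drop the empty ones.

By (4), at most $|P|(1+\varepsilon)^{-r}$ elements of $P$ remain after sweep $i_P+r$. Each piece therefore accounts for $O(|P|)$ expected work, and the total is $O(M+\log^2M)=O(M)$.

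The hypothesis gives $\log\Delta=O(K^2)$, so $I,d=O(K^2)$. The expected depth is $O(I(\log M+d\log f))=O(K^4\log M)=O(\log^{1+\delta}M)$. □

### 4.4 Proof of Theorem 4.1

If Algorithm 4.1 stops at Step i, Lemma 4.5 gives ratio $(1+O(\varepsilon))H_\Delta$ within the claimed work and depth. Suppose it continues, so that $\kappa\le\varepsilon H_\Delta$.

**Approximation Guarantees:** Step ii spends at most $\varepsilon H_\Delta\cdot\mathsf{lp}$. Steps iii and iv cover the remaining elements at cost at most $(1+\varepsilon)(1+15\varepsilon)H_\Delta\cdot\mathsf{lp}$. Both bounds hold on every run. In either branch, after accounting for the normalization of costs, the ratio is $(1+O(\varepsilon))H_\Delta$ with an absolute constant. Dividing $\varepsilon$ by a constant at the outset gives the stated ratio.

**Work and Depth Bounds:** Preprocessing and extracting subinstances take $O(M)$ expected work and $O(\log M)$ expected depth. Step ii takes $O(M)$ expected work and $O(D)$ expected depth. Step iii has expected work $O(Q\,\mathbf E[\operatorname{vol}(L)])=O(M)$ and expected depth $O(D)$. Step iv is within the same bounds. □

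## 5. COVERING LINEAR PROGRAMS

The fractional solver extends to arbitrary nonnegative coefficients.

**Theorem 5.1** *Fix $\varepsilon>0$. Consider $\min\{c\cdot x:Ax\ge b,\ x\ge0\}$, where $b,c>0$ and $A\ge0$ has $M$ nonzeros and no zero row or column. In the model of Theorem 4.1, a feasible solution within a factor $1+\varepsilon$ of optimal can be found in $M\log^{O(1)}M$ expected work and $O((\log M/\log\log M)^2)$ expected depth.*

PROOF. We first bound the range of the entries, as in [LN93]. Let $A$ have $n$ rows, indexed by $e$, and $m$ columns, indexed by $S$. Scale so that $b$ and $c$ are all-ones vectors and $\min_e\max_SA_{eS}=1$. The optimum then lies in $[1,n]$.

Replace entries below $\varepsilon/n$ by zero, and cap entries at $m/\varepsilon$. Any solution of the new program is feasible for the old one. Conversely, dividing an old optimal solution by $1-\varepsilon$ and adding $\varepsilon/m$ to each coordinate makes it feasible for the new one. The optimum thus grows by a factor $1+O(\varepsilon)$. Rescale $A$ so that its nonzero entries lie in $[1,nm/\varepsilon^2]$.

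Now define
$$x(e)=\sum_SA_{eS}x_S,\qquad y(S\cap L)=\sum_{e\in L}A_{eS}y_e,\qquad u_e=\min_{S:A_{eS}>0}\frac{c(S)}{A_{eS}},$$
and write $y(S)$ for $y(S\cap\mathcal U)$. Let $f,\Delta\ge2$ be polynomial bounds on the row and column sums, respectively. Apart from linearity, Section 3 uses only the following facts, all of which still hold.

- We have $\sum_Sx_S\,y(S)=\sum_ey_e\,x(e)$.
- A variable of value at least $1$ satisfies every row in which it occurs.
- We have $x(e)\le f\max_Sx_S$ and $\sum_Su(S)\le f\|u\|$, and $u/\Delta$ is a packing.
- Narrowness implies $y_e\le Wu_e$ for $e\in L$.
- A unit of column $S$ can be replaced, at cost $u(S)$, by columns attaining the minima $u_e$. Those columns survive pruning.

The charge to $e$ in Lemma 3.2 acquires the factor $A_{eS}$, and the other proofs are unchanged. Apply Corollary 3.8 to the whole program with $\delta=1/2$, and rescale $\varepsilon$. □

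## 6. CONCLUSION

For fixed $\varepsilon$, weighted set cover has a $(1+\varepsilon)H_\Delta$-approximation with linear expected work and $O((\log M/\log\log M)^2)$ expected depth on a CRCW PRAM. The result is asymptotic: the constants are large, and the depth bound relies on concurrent writes. We do not prove that this depth is optimal. The algorithm also produces no greedy ordering, so it does not directly give the prefix-optimal max cover and min-sum set cover guarantees of BPT.
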